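# Self-Induced Regularization beyond the Neural Tangent Model: Benign Overfitting and Feature Learning in Minimum-Norm Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks can interpolate noisy labels at little statistical cost, and they can adapt to low-dimensional structure. In regression, the first property is understood mainly for linearized networks, which lack the second. We study minimum-norm interpolation without linearization: among all two-layer networks that fit the data, we take one closest to the random initialization. The covariates are uniform on the sphere, the activation is smooth, and the sample size $n$, dimension $d$ and width $N$ are polynomially related.

Our first result determines this interpolator for a general target function. It is close in $L^2$ to the solution of a deterministic convex problem, in which the population risk is penalized by a Wasserstein distance from initialization. The strength of the penalty is self-induced by the high-degree part of the activation.

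Our second result is a phase transition inside the overparametrized regime. Under standard scaling, the network has the test error of its tangent kernel when $N$ exceeds an explicit multiple of $n^2/d^2$, and a strictly smaller error below that width. For $N\ll n^2/d^2$ it interpolates the noise and still learns bounded Barron-norm and multi-index targets with vanishing error, already from $d^{1+c}$ samples for any small $c>0$.

## 1 Introduction

Consider data $y_i=f_*(x_i)+\varepsilon_i$, $i\le n$, with $x_i$ uniform on $\mathbb S^{d-1}(\sqrt d)$, and the network
$$f_W(x)=\frac{\alpha}{\sqrt N}\sum_{k=1}^N\big\{\sigma(\langle w_k^+,x\rangle)-\sigma(\langle w_k^-,x\rangle)\big\}.$$
At the initialization $W^0$, the twins $w_k^+,w_k^-$ both equal $w_k$, and the $w_k$ are i.i.d. uniform unit vectors. The standard neural tangent (NT) scaling is $\alpha=1$.

Montanari and Zhong [MZ22] analyzed minimum-norm interpolation for the linearization of $f_W$ at $W^0$. For $Nd\gg n$ and $d^\ell\ll n\ll d^{\ell+1}$, it behaves like ridge regression on polynomials of degree $\ell$, with a positive, self-induced ridge parameter. This explains why fitting noise is harmless. It also shows that the linearized model learns nothing above degree $\ell$, even if $f_*$ is a single neuron.

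We study the same problem for the network itself:
$$\text{minimize }\ \|W-W^0\|_F\qquad\text{subject to }\ f_W(x_i)=y_i\quad\forall i\le n.\tag{1}$$
Three questions arise.

- **Q1.** Does the distance from initialization control the test error sharply enough to explain benign overfitting?
- **Q2.** What form does self-induced regularization take in a nonlinear model?
- **Q3.** When does a solution of (1) behave like its linearization, and what does it learn otherwise?

The answers are as follows.

**Generalization bound.** For all interpolating networks in the relevant ball, the sum of the test error and the noise variance is at most an explicit multiple of $\|W-W^0\|_F^2$. The constant is optimal.

**Self-induced regularization.** Every solution of (1) is close to the minimizer of a penalized population risk over distributions of neurons. Each neuron can use a few directions to represent the signal and the remaining directions to store the residuals. The two costs add up.

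**A second phase transition.** The behavior of the population problem is governed by
$$\omega:=\frac{2\alpha\sqrt N\,d}{n}.$$
For large $\omega$ it reduces to polynomial regression. For $\omega$ of order one it is a Lasso over ridge functions, and features appear at an explicit value $\omega_c$. For $\omega\to0$ it is consistent for targets of bounded Barron norm.

A count explains the scale when $\alpha=1$. Storing $n$ labels by small moves of all neurons costs a squared distance of order $n/d$. Building one feature takes about $\sqrt N$ neurons, each moved by order one. The feature is worth building when $\sqrt N\ll n/d$.

Section 2 states the results. Sections 3 and 4 discuss earlier work and gradient descent. Section 5 collects tools, and Sections 6–8 contain the proofs.

## 2 Main results

### 2.1 Notations

We write $|u|$ for the Euclidean norm, $\|g\|$ for the $L^2$ norm under the data distribution, and $\|g\|_n^2=n^{-1}\sum_i g(x_i,y_i)^2$. The last notation also applies to vectors in $\mathbb R^n$. The uniform law on $\mathbb S^{d-1}(1)$ is $\rho_0$.

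Let $P_k$ be the projection on spherical harmonics of degree $k$, a space of dimension $B_k\asymp d^k$. We set $P_\le=\sum_{k\le\ell}P_k$ and $P_>=I-P_\le$. The range of $P_\le$ is $\mathcal P$. The normalized Hermite coefficients of $\sigma'$ are $\mu_k$.

An event holds *with high probability* (w.h.p.) if its probability tends to one as $d\to\infty$. It holds *with very high probability* if it fails with probability $O(d^{-\beta})$ for every $\beta$. Constants $c,C>0$ do not depend on $d$ and may vary between lines.

### 2.2 Definitions and assumptions

**Assumption 1.** For a fixed integer $\ell\ge1$ and a fixed $c_0\in(0,1/2]$, we have $N,\alpha\le d^{1/c_0}$ and
$$d^{\ell+c_0}\le n\le d^{\ell+1-c_0},\qquad Nd\ge n\,d^{c_0},\qquad \alpha^2Nd\ge n\,d^{\,c_0+(\ell-2)_+/2}.$$

For $\alpha=1$ and $\ell\le2$, the last condition is redundant. For $\ell\ge3$ it is a restriction, but it still allows widths polynomially smaller than $n^2/d^2$.

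**Assumption 2.** The activation is smooth, each derivative of order at least one is bounded, and $\mu_k\ne0$ for $k\le\ell$.

Softplus, sigmoid and tanh satisfy this after any shift outside a countable set.

**Assumption 3.** The noise variables are i.i.d., centered, independent of the covariates, and have variance $\sigma_\varepsilon^2$. For each $p<\infty$, $\|f_*\|_{L^p}+\|\varepsilon_1\|_{L^p}\le C_p$. The initialization is independent of the data.

Expand the infinite-width kernel in Gegenbauer polynomials, normalized by $Q_k(d)=1$:
$$K(x,x')=\frac{\langle x,x'\rangle}{d}\,\mathbb E_w\big[\sigma'(\langle w,x\rangle)\sigma'(\langle w,x'\rangle)\big]=\sum_{k\ge0}\gamma_kQ_k(\langle x,x'\rangle).$$
The self-induced parameter of [MZ22] is $v:=\sum_{k>\ell}\gamma_k$. It converges to $\sum_{k\ge\ell}\mu_k^2>0$. Define
$$R(W)=\|f_*-f_W\|^2,\qquad \widehat R(W)=\|y-f_W\|_n^2,\qquad D(W)=\frac{2\alpha^2d}{n}\|W-W^0\|_F^2 .$$
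For fixed $\lambda\ge0$, let $\widehat W$ be any minimizer of
$$\mathcal E(W):=\lambda^{-1}\widehat R(W)+D(W).$$
When $\lambda=0$, the first term is zero for interpolators and infinite otherwise, which gives (1). The normalization of $\lambda$ agrees with [MZ22]. We put $\Lambda:=\lambda+v$.

Assumptions 1–3 hold throughout, and $C_1$ is an arbitrary fixed constant.

### 2.3 A generalization bound

**Theorem 1.** With high probability, every $W$ with $D(W)\le C_1$ satisfies
$$\sqrt{\sigma_\varepsilon^2+R(W)}\le(1+d^{-c})\sqrt{\widehat R(W)}+\sqrt{vD(W)}+d^{-c}.$$

Thus interpolators satisfy $R(W)\le vD(W)-\sigma_\varepsilon^2+o(1)$. By the next theorem, equality is attained when $f_*=0$, so the constant $v$ cannot be lowered.

### 2.4 Self-induced regularization

For probability measures $\rho^\pm$ on $\mathbb R^d$, let $g_\rho(x)=\alpha\sqrt N\int\sigma(\langle w,x\rangle)\,(\rho^+-\rho^-)(dw)$. With $\mathsf W_2$ the quadratic Wasserstein distance, consider
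$$V_*:=\min_{\rho^+,\rho^-}\Big\{\|f_*-g_\rho\|^2+\Lambda\,\frac{2\alpha^2Nd}{n}\big[\mathsf W_2^2(\rho^+,\rho_0)+\mathsf W_2^2(\rho^-,\rho_0)\big]\Big\}.\tag{2}$$
The minimum is attained, because bounded second moments give compactness in $\mathsf W_1$. The objective is convex under mixtures and strictly convex in $g_\rho$. Hence all minimizers give the same function, which we call $g_*$.

**Theorem 2.** With high probability, $\big|\Lambda\min\mathcal E-\sigma_\varepsilon^2-V_*\big|\le d^{-c}$, and every $W$ with $\mathcal E(W)\le C_1$ satisfies
$$\|f_W-g_*\|^2\le\Lambda\big(\mathcal E(W)-\min\mathcal E\big)+d^{-c}.$$
In particular, (1) is feasible and $\|f_{\widehat W}-g_*\|^2\le d^{-c}$.

The predictor $g_*$ does not depend on the noise level, and the penalty in (2) remains positive at $\lambda=0$.

### 2.5 Test error

Define the Barron-type norm
$$\|g\|_{\mathcal B}=\inf\Big\{\int(1+|u|^2)\,d|\nu|(u):\ g=\int\sigma(\langle u,\cdot\rangle)\,d\nu(u)\Big\}.$$
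Moving a random neuron $w$ to $bw+u$, with $b\in\mathbb R$ and $u\in\mathbb R^d$, produces a feature $\phi_{b,u}$ at a cost $\mathsf c(b,u)$:
$$\phi_{b,u}=P_>\,\mathbb E_w\,\sigma(\langle bw+u,\cdot\rangle),\qquad \mathsf c(b,u)=(1-b)^2+|u|^2.$$
Let $r^\circ$ be the $L^2$ projection of $P_>f_*$ on the convex set
$$\mathcal K=\big\{h\perp\mathcal P:\ 2|\langle h,\phi_{b,u}\rangle|\le\Lambda\omega\,\mathsf c(b,u)\ \ \forall b,u\big\}.$$
By convex duality, $r^\circ$ is the residual of the Lasso problem
$$V^\circ:=\inf_\nu\Big\{\Big\|P_>f_*-\int\phi_{b,u}\,d\nu\Big\|^2+\Lambda\omega\int\mathsf c\,d|\nu|\Big\}=2\langle r^\circ,f_*\rangle-\|r^\circ\|^2,\tag{3}$$
where $\nu$ ranges over finitely supported signed measures. Finally, set
$$\omega_c:=\frac2\Lambda\sup_{(b,u)\ne(1,0)}\frac{|\langle f_*,\phi_{b,u}\rangle|}{\mathsf c(b,u)}.$$

**Theorem 3.** The following hold with high probability.

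(a) For every $g$ and every $p\in\mathcal P$ with $\|p\|\le C_1$,
$$R(\widehat W)\le\|f_*-p-g\|^2+\Lambda\omega\|g\|_{\mathcal B}+d^{-c}.$$

(b) If $\omega$ is bounded away from zero, then $\|f_*-f_{\widehat W}-r^\circ\|=o(1)$. In particular,
$$R(\widehat W)=\|P_>f_*\|^2+o(1)\quad\text{if }\omega\ge\omega_c,$$
$$R(\widehat W)\le\|P_>f_*\|^2-c(\omega_c-\omega)^2+o(1)\quad\text{if }\omega<\omega_c.$$

The NT model has test error $\|P_>f_*\|^2+o(1)$ at all these widths [MZ22, GMMM21]. The network therefore departs from it at $N_c=\omega_c^2n^2/(4\alpha^2d^2)$.

**Corollary 4** (Benign overfitting with feature learning). Suppose $\omega\to0$. Then $R(\widehat W)\to0$ in probability in either of the following cases:

(i) $\|f_*\|_{\mathcal B}\le C$.

(ii) $f_*(x)=\varphi(A^\top x)$, where $A\in\mathbb R^{d\times k}$ has orthonormal columns, $k$ is fixed, $\varphi$ is a fixed function of polynomial growth, and $\sigma^{(j)}(0)\ne0$ for all $j\ge1$.

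**Example.** Take $\alpha=1$, $\lambda=0$, $n=d^{3/2}$ and a target as in (ii). At width $N=d^{3/4}$, the solution of (1) fits every noisy label and has vanishing test error. At width $N=d^{5/4}$, it learns only the affine part of the target.

## 3 Related work

Benign overfitting in linear and kernel regression was established in [BLLT20, LR20, GMMM21], among others; see the survey [BMR21]. The closest work is [MZ22]. We use its kernel estimates and its device of enlarging the sample.

Theorem 1 has the form of the optimistic-rate bounds for Gaussian linear regression in [KZSS21, ZKSS21]. The idea of pairing such a bound with a sharp estimate of the minimum norm comes from those papers. Distance from initialization was studied as a complexity measure in [NK19] and as a regularizer in [HLY20].

For nonlinear networks, benign overfitting has mostly been proved for classification with nearly orthogonal samples [FCB22, CCBG22, KYS23]. The regression result of [HHLS23] is in the kernel regime. Feature learning in the proportional regime $n\asymp d$ is studied in [MU25, MW26]. We know of no earlier determination of the test error of (1) outside the kernel regime.

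The adaptivity of explicitly regularized networks goes back to [Bar93, Bac17], and [WLLM19] separates them from tangent kernels. The role of the output scale is developed in [COB19, W+20]. The description by distributions of neurons is that of [MMN18, CB18]. Higher Taylor terms were used to improve on the NT model in [BL20, NBL22], with random signs serving to cancel unwanted terms. Correcting residuals with fresh neurons follows [BELM20, BN20].

## 4 Connections with gradient descent training

Our results concern a variational problem. We do not prove that gradient descent solves (1), or that (1) can be solved efficiently.

Theorems 1 and 2 are uniform in $W$, so they apply to the output of any algorithm that stays in the stated ball. They also separate two common descriptions of training: that it follows the NT model, and that it finds nearly the closest interpolator [OS19, ALH22]. Suppose that $\omega$ and $\omega_c-\omega$ are bounded below by positive constants. By Theorems 2 and 3(b), any interpolator with the NT test error has $D(W)\ge D(\widehat W)+c$. The two descriptions therefore cannot both be asymptotically exact below $N_c$.

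## 5 Technical background

### 5.1 Scales

Set $s=2\alpha\sqrt N$, $\delta=s^{-1}\sqrt{n/d}$, $U=d^{c_0/20}$ and $q=\max(\ell,2)$. Then $s\delta^2=1/\omega$, and Assumption 1 gives
$$\max\Big\{\frac{d^\ell}{n},\ \frac n{d^{\ell+1}},\ \frac n{Nd},\ \delta^2d^{q/2-1}\Big\}\le U^{-20}.\tag{4}$$
Fix an integer $J\ge3$ with $sU^{-J}\le U^{-10}$. Writing $w_k^\pm=w_k+\delta\theta_k^\pm$, we have
$$D(W)=\|\theta\|^2:=\frac1{2N}\sum_{k,\pm}|\theta_k^\pm|^2.$$
A displacement $\theta\in\mathbb R^d$ is *small* if $\delta|\theta|\le U^{-2}$, and *large* otherwise.

We write $Y\prec b$, or $Y=O_\prec(b)$, if for all $p,\iota>0$ we have $\|Y\|_{L^p}\le d^\iota b$ for large $d$. This relation is preserved by products, conditional expectations and maxima over polynomially many terms. For polynomially many i.i.d. variables $Y_1,\dots,Y_L$, Rosenthal's inequality gives
$$\mathbb EY_1^2\prec b^2,\quad Y_1\prec\sqrt L\,b\qquad\Longrightarrow\qquad\sum_j(Y_j-\mathbb EY_j)\prec\sqrt L\,b.\tag{5}$$
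We also use hypercontractivity: polynomials of bounded degree on the sphere satisfy $\|h\|_{L^p}\le C_p\|h\|$.

### 5.2 The kernel

Let $K^>=\sum_{k>\ell}\gamma_kQ_k$ and $\mathbf K^>=(K^>(x_i,x_j))_{i,j\le n}$. We take the following from [MZ22, Sections 3 and 7].

- **(K1)** $\gamma_k\to\mu_{k-1}^2$ for $k\ge1$, and $d\gamma_0\to\mu_1^2$.
- **(K2)** With very high probability, $\|\mathbf K^>-vI\|_{\rm op}\le(\log d)^C\sqrt{n/d^{\ell+1}}$. On the same event, $\big|\|p\|_n^2-\|p\|^2\big|\le(\log d)^C\sqrt{d^\ell/n}\,\|p\|^2$ for all $p\in\mathcal P$.
- **(K3)** If $N'd\ge n(\log N'd)^C$, the empirical NT kernel of $N'$ neurons has smallest eigenvalue at least $v/2$ w.h.p.

For a vector field $a\in L^2(\rho_0;\mathbb R^d)$, define
$$\mathcal Ta(x)=\mathbb E_w[\sigma'(\langle w,x\rangle)\langle a(w),x\rangle],\qquad \Phi(x;w)=P_>\big[\sigma'(\langle w,x\rangle)\,x\big],$$
where $P_>$ acts on $x$. Then $P_>\mathcal Ta=\mathbb E_w\langle a(w),\Phi(\cdot;w)\rangle$, and
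$$\mathbb E_w\langle\Phi(x;w),\Phi(x';w)\rangle=\mathbb E_w\langle\Phi(x;w),\sigma'(\langle w,x'\rangle)x'\rangle=dK^>(x,x').\tag{6}$$
The operator $\mathcal T\mathcal T^*$ has eigenvalue $d\gamma_k/B_k$ in degree $k$. By the Funk–Hecke formula, $\mathcal T^*$ maps polynomials of degree $k$ to polynomial fields of degree at most $k+1$.

For unit vectors $u,w$ and $2\le p<\infty$,
$$\|\langle u,\Phi(\cdot;w)\rangle\|_{L^p}\le C_p,\qquad\|P_>\mathcal Ta\|_{L^p}\le C_p\,d^{-\ell/2}\|a\|.\tag{7}$$
The first bound follows from hypercontractivity. For the second, apply hypercontractivity to the degrees up to $k=\lceil p(\ell+1)\rceil$. The remaining part has $L^2$ norm at most $Cd^{-k/2}\|a\|$ and supremum at most $C\sqrt d\|a\|$, and we interpolate between these.

### 5.3 Plans

A *plan* $\pi$ is the law of a triple $(w,\theta^+,\theta^-)$ with $w\sim\rho_0$. Its function and cost are
$$g_\pi(x)=\frac s2\,\mathbb E\big[\sigma(\langle w+\delta\theta^+,x\rangle)-\sigma(\langle w+\delta\theta^-,x\rangle)\big],\qquad\mathcal C(\pi)=\frac12\mathbb E\big(|\theta^+|^2+|\theta^-|^2\big).$$
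Both are linear under mixtures, and (2) reads $V_*=\min_\pi\{\|f_*-g_\pi\|^2+\Lambda\mathcal C(\pi)\}$.

Let $\pi_*$ be optimal, $\mathcal C_*=\mathcal C(\pi_*)$ and $r=f_*-g_*$. Since $V_*\le\|f_*\|^2$, both $\|r\|$ and $\mathcal C_*$ are bounded. By Minkowski's inequality,
$$\|g_\pi\|_{L^p}\le C_p\sqrt{n/d}\ \mathbb E(|\theta^+|+|\theta^-|).\tag{8}$$

For a random vector $\vartheta$ coupled with $w$, define the Taylor terms
$$G_j[\vartheta](x)=\frac{s\delta^j}{j!}\,\mathbb E\big[\sigma^{(j)}(\langle w,x\rangle)\langle\vartheta,x\rangle^j\big].$$

**Lemma 5.** There is $c_J>0$ with the following property. If $|\beta_1|,\dots,|\beta_J|\le c_J$, there is a plan whose displacements have the form $z\vartheta$, $z\in[0,1]$, such that
$$\Big|g_\pi(x)-\sum_{j=1}^J\beta_jG_j[\vartheta](x)\Big|\le Cs\,\mathbb E|\delta\langle\vartheta,x\rangle|^{J+1}\qquad\forall x.$$
In particular, $G_1[\vartheta]$ is realized up to an error of this form by displacements $z\vartheta$ with $z\le C$.

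*Proof.* Inverting a Vandermonde matrix gives a signed measure $\nu$ on $\{1/J,\dots,1\}$ with $\int z^jd\nu=2\beta_j$ for $1\le j\le J$. Its total variation is at most one if $c_J$ is small. Draw $z$ from $|\nu|$, making no move with the remaining probability. Move the twin of sign $\operatorname{sign}\nu(z)$ by $z\vartheta$, and apply Taylor's formula. For the last claim, use $\vartheta/c_J$ and $\beta=(c_J,0,\dots,0)$. ∎

## 6 Lower bound on the norm: Proof of Theorem 1

We split the network into a linear part and a remainder, and show that only the linear part can overfit. We then show that the directions which store residuals contribute nothing to the signal.

### 6.1 The linear part

For $a\in(\mathbb R^d)^N$, let $\|a\|^2=N^{-1}\sum_k|a_k|^2$ and
$$\mathcal Fa(x)=\sqrt{\frac nd}\ \frac1N\sum_k\langle a_k,\Phi(x;w_k)\rangle.$$

**Lemma 6.** Let $\Pi(w)$ be a deterministic family of orthogonal projections with $\mathbb E_w\operatorname{rank}\Pi(w)\le dU^{-17}$. With high probability, for all $a$:

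(a) $\|\mathcal Fa\|_n\le(\sqrt v+CU^{-2})\|a\|$.

(b) $\|\mathcal Fa\|\le U^{-4}\|a\|$.

(c) $\|\mathcal Fa\|_n\le U^{-3}\|a\|$ if $a_k\in\operatorname{range}\Pi(w_k)$ for every $k$.

*Proof.* Let $\mathbf\Phi_k\in\mathbb R^{n\times d}$ have rows $\Phi(x_i;w_k)$, and let $\mathbf S_n=(Nd)^{-1}\sum_k\mathbf\Phi_k\mathbf\Phi_k^\top$. Then $\|\mathcal Fa\|_n^2\le\|\mathbf S_n\|_{\rm op}\|a\|^2$.

With very high probability, (K2) holds and the data matrix satisfies $\|X\|_{\rm op}\le C\sqrt n$. These facts imply $\|\mathbf\Phi_k\|_{\rm op}\le C\sqrt n$ for every value of $w_k$. Given $X$, the matrix $\mathbf S_n$ is thus a sum of independent positive semidefinite matrices of norm at most $Cn/(Nd)$. Its mean is $\mathbf K^>$ by (6). The matrix Chernoff inequality [Tro12] gives $\|\mathbf S_n\|_{\rm op}\le v+CU^{-2}$, except with probability $n\exp(-cU^{-4}Nd/n)$. This proves (a).

The same argument applies to an independent sample of size $n'=\lfloor nU^{10}\rfloor$. Since $\|\mathbf S_{n'}\|_{\rm op}\le d^C$ always, we get $\mathbb E\|\mathbf S_{n'}\|_{\rm op}\le C$. Averaging over the new sample,
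$$\|\mathcal Fa\|^2\le\frac n{n'}\,\mathbb E\big[\|\mathbf S_{n'}\|_{\rm op}\,\big|\,W^0\big]\,\|a\|^2.$$
Markov's inequality proves (b).

For (c), fix $W^0$ such that (b) holds and the average rank of the $\Pi(w_k)$ is at most $dU^{-16}$. The norm to be bounded is $\|Z\|_{\rm op}$, where $Z$ has i.i.d. rows $z_i=(Nd)^{-1/2}(\Pi(w_k)\Phi(x_i;w_k))_{k\le N}$. By [Ver12, Theorem 5.48],
$$\big(\mathbb E\|Z\|_{\rm op}^2\big)^{1/2}\le\big(n\|\mathbb Ez_1z_1^\top\|_{\rm op}\big)^{1/2}+C\big(\log n\cdot\mathbb E\max_i|z_i|^2\big)^{1/2}.$$
The first term is at most $U^{-4}$ by (b). Summing (7) over orthonormal bases of the ranges gives $|z_i|^2\prec U^{-16}$. Markov's inequality concludes. ∎

### 6.2 The nonlinear part

Let $\mathcal A$ consist of the functions $\pm P_>[\sigma^{(j)}(\langle w,x\rangle)\langle u,x\rangle^j]$, with $j\in\{1,2\}$, $|u|=1$ and $|w|\le d^C$. Let $\mathcal H_B$ be the set of their mixtures of total mass at most $B$.

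**Lemma 7.** Suppose $B\ge1$ and $B^2d^{q/2}/n\le CU^{-16}$. With high probability, all $h\in\mathcal H_B$ and all $p\in\mathcal P$ with $\|p\|\le d^C$ satisfy
$$\|y-p-h\|\le(1+CU^{-3})\|y-p-h\|_n+CU^{-3}.$$

*Proof.* We use [SST10, Theorem 1] in the following form. Suppose a class has squared loss bounded by $b^2$ and worst-case Rademacher complexity $\mathfrak R$. With probability at least $1-1/n$, each of its residuals $e$ satisfies
$$\|e\|\le\|e\|_n+C(\log n)^{3/2}\big(\mathfrak R+b/\sqrt n\big).\tag{9}$$

**Step 1: Tails of the atoms.** Let $\psi\in\mathcal A$, and let $E$ be a plane containing $u$ and $w$. The low-degree part removed from $\psi$ is invariant under orthogonal maps fixing $E$. It is therefore a polynomial of degree at most $\ell$ in the projection $x_E$. Its $L^2$ norm is bounded, and hence so are its coefficients. Thus $|\psi(x)|\le C(1+|x_E|)^q$.

Subgaussian concentration and a union bound give, w.h.p., $\|X_S\|_{\rm op}^2\le C(d+|S|\log n)$ for all sets of rows $S$. For a unit vector $u$, take $S=\{i:|\langle u,x_i\rangle|>\log d\}$. Since $\sum_S\langle u,x_i\rangle^2\ge|S|(\log d)^2$, this sum is at most $Cd$. Hence $\sum_S|\langle u,x_i\rangle|^q\le Cd^{q/2}$.

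Let $\bar h$ be obtained from $h$ by clipping every atom at $\pm U$. The preceding bounds give
$$\sum_i|h-\bar h|(x_i)\le CBd^{q/2}.\tag{10}$$
Moreover $\|h-\bar h\|$ is smaller than any power of $1/d$.

**Step 2: The clipped class.** Fix a dyadic $t\ge1$ and consider $\|p\|\le t$. Let $\bar p$ be $p$ clipped at $\pm Ut$, and let $\bar y$ be $y$ clipped at $\pm U$. These changes are negligible in $L^2$, and $\bar y_i=y_i$ for all $i$ w.h.p.

The functions $\bar p$ have pseudo-dimension $O(d^\ell)$, so their complexity is at most $CUt\sqrt{d^\ell/n}$. The atoms admit a $1/n$-net in supremum norm of size $e^{Cd\log d}$, so the functions $\bar h$ have complexity at most $CBU\sqrt{d\log d/n}$. For $e=\bar y-\bar p-\bar h$, (9) yields
$$\|e\|\le\|e\|_n+tU^{-6},\qquad\|\bar p\|\le\|\bar p\|_n+tU^{-6}.$$
These hold w.h.p. for all $O(\log d)$ values of $t$ at once.

**Step 3: Removing the clipping.** By (K2),
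$$\|p-\bar p\|_n^2\le\|p\|_n^2-\|\bar p\|_n^2\le Ct^2U^{-6}.$$
By (10),
$$\|e-(h-\bar h)\|_n^2\ge\|e\|_n^2-CU(t+B)Bd^{q/2}/n\ge\|e\|_n^2-CtU^{-15}.$$
Therefore $\|y-p-h\|\le\|y-p-h\|_n+CtU^{-3}$. Since $h\perp\mathcal P$, we may choose $t\le2(1+\|p\|)\le C(1+\|y-p-h\|)$. Rearranging proves the lemma. ∎

### 6.3 Few directions carry signal

Let $M=2\langle r,g_*\rangle-\Lambda\mathcal C_*$, which is bounded. Mixing $\pi_*$ with an arbitrary plan $\pi$ and differentiating gives
$$2\langle r,g_\pi\rangle-\Lambda\mathcal C(\pi)\le M.\tag{11}$$

Given projections $\Pi(w)$, define $\theta'$ by replacing each small $\theta_k^\pm$ with $\Pi(w_k)\theta_k^\pm$ and keeping the large ones. Set $\theta''=\theta-\theta'$, so that $\|\theta\|^2=\|\theta'\|^2+\|\theta''\|^2$.

**Lemma 8.** There are deterministic projections with $\mathbb E_w\operatorname{rank}\Pi(w)\le dU^{-17}$ such that, w.h.p., every $W$ with $D(W)\le C_1$ satisfies
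$$2\langle r,f_W\rangle\le M+\Lambda\|\theta'\|^2+C/U.$$

*Proof.* Define
$$\Psi(w,\theta)=s\big\langle r,\sigma(\langle w+\delta\theta,\cdot\rangle)-\sigma(\langle w,\cdot\rangle)\big\rangle,\qquad M(w)=\frac12\sum_\pm\sup_\theta\big\{\pm2\Psi(w,\theta)-\Lambda|\theta|^2\big\}.$$
Using measurable near-maximizers as a plan in (11) shows $\mathbb EM(w)\le M$. Since $|\Psi|\le C\sqrt{n/d}\,|\theta|$, we have $0\le M(w)\le Cn/d$. Hence $\operatorname{Var}M(w)\le Cn/d$, and w.h.p.
$$\frac1N\sum_kM(w_k)\le M+1/U.\tag{12}$$

**Step 1: Reduction to second order.** Let $\theta$ be small. On $[0,U]$, the function $t\mapsto\Psi(w,t\theta)$ is bounded by $M(w)+\Lambda U^2|\theta|^2$. It is within $CsU^{-J-1}$ of its Taylor polynomial $\sum_{j\le J}\psi_jt^j$. Equivalence of norms on polynomials of degree $J$ gives
$$|\psi_j|\le CU^{-j}\big(1+M(w)+U^2|\theta|^2\big).\tag{13}$$
Here $\psi_1=\langle\zeta(w),\theta\rangle$ and $\psi_2=\frac12\theta^\top H(w)\theta$, with
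$$\zeta=\sqrt{n/d}\ \mathcal T^*r,\qquad H(w)=\delta\sqrt{n/d}\ \mathbb E_x\big[r(x)\sigma''(\langle w,x\rangle)xx^\top\big].$$
In particular, $|\Psi(w,\theta)-\psi_1-\psi_2|\le CU^{-1}(1+M(w)+|\theta|^2)$.

**Step 2: The Hessian has few large eigenvalues.** Taking $j=1$ and $|\theta|=1/U$ in (13) gives $\mathbb E|\zeta|\le C$. We also have $|\zeta|\le d^C$.

For $k\le\ell$, the field $\zeta_k=\sqrt{n/d}\,\mathcal T^*P_kr$ is a polynomial, and $\|\zeta_k\|^2=\mathbb E\langle\zeta,\zeta_k\rangle$. Hölder's inequality with a large exponent on $\zeta_k$, followed by hypercontractivity, shows $\|\zeta_k\|\prec1$. Since $\|\zeta_k\|^2=n\gamma_k\|P_kr\|^2/B_k$, (K1) gives
$$\|P_0r\|^2\prec d/n,\qquad\|P_kr\|^2\prec d^k/n\quad(1\le k\le\ell).$$

Now $\mathbb E\|H\|_F^2=\delta^2(n/d)\langle r,K_2r\rangle$, where
$$K_2(x,x')=\langle x,x'\rangle^2\,\mathbb E_w[\sigma''(\langle w,x\rangle)\sigma''(\langle w,x'\rangle)].$$
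This kernel is positive semidefinite and rotation invariant, with trace at most $Cd^2$. Its eigenvalue in degree $k$ is thus at most $Cd^2/B_k$. In degree zero it equals $\mathbb E_w\|\mathbb E_x[\sigma''(\langle w,x\rangle)xx^\top]\|_F^2\le Cd$. It follows that $\langle r,K_2r\rangle\prec d^2/n$, so $\mathbb E\|H\|_F^2\prec\delta^2d$.

**Step 3: The projections.** Let $\Pi(w)$ project on the span of $\zeta(w)$ and of the eigenvectors of $H(w)$ whose eigenvalues exceed $1/U$ in modulus. Its expected rank is $O_\prec(1+U^2\delta^2d)$, which is at most $dU^{-17}$.

We have $\|H(I-\Pi)\|_{\rm op}\le1/U$ and $\Pi\zeta=\zeta$. Step 1 then gives, for small $\theta$,
$$|\Psi(w,\theta)-\Psi(w,\Pi(w)\theta)|\le CU^{-1}(1+M(w)+|\theta|^2).$$
Finally, $\langle r,f_W\rangle=\frac1{2N}\sum_{k,\pm}\pm\Psi(w_k,\theta_k^\pm)$. Replace $\theta$ by $\theta'$, and use the definition of $M(w)$ and (12). ∎

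### 6.4 Conclusion of the lower bound

Let $D(W)\le C_1$. For small displacements, expand the neuron to first order with integral remainder. For large displacements, write its whole increment as an integral of $\sigma'$, and note that $\delta|\theta|\le U^2\delta^2|\theta|^2$. This gives
$$f_W=P_\le f_W+h+\mathcal Fa,\qquad h\in\mathcal H_B,\quad B=1+C_1U^2\delta\sqrt{n/d}.$$
Here $a_k=(\theta_k^+-\theta_k^-)/2$, with large displacements replaced by zero. By (4), $B$ satisfies the hypothesis of Lemma 7.

Write $a=a'+a''$, where $a''$ is formed in the same way from $\theta''$. Then $\|a''\|\le\|\theta''\|$ and $a'_k\in\operatorname{range}\Pi(w_k)$. Lemma 6 gives
$$\|\mathcal Fa\|_n\le\sqrt v\,\|\theta''\|+CU^{-2},\qquad \|\mathcal Fa\|\le CU^{-4}.$$
Apply Lemma 7 to $f_W-\mathcal Fa$:
$$\sqrt{\sigma_\varepsilon^2+R(W)}\le(1+CU^{-3})\sqrt{\widehat R(W)}+\sqrt v\,\|\theta''\|+CU^{-2}.\tag{14}$$
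Since $\|\theta''\|^2\le D(W)$, this proves Theorem 1.

If $\mathcal E(W)\le C_1$, then (14) and the Cauchy–Schwarz inequality give
$$\sigma_\varepsilon^2+R(W)\le\Lambda\big(\mathcal E(W)-\|\theta'\|^2\big)+CU^{-2}.$$
Expanding the square shows $R(W)+2\langle r,f_W\rangle-M=V_*+\|f_W-g_*\|^2$. Lemma 8 therefore yields
$$\Lambda\,\mathcal E(W)\ge\sigma_\varepsilon^2+V_*+\|f_W-g_*\|^2-C/U.\tag{15}$$

## 7 A near-optimal interpolator: Proof of Theorem 2

By (15), it remains to construct, w.h.p., a network with $\Lambda\mathcal E(W)\le\sigma_\varepsilon^2+V_*+d^{-c}$.

### 7.1 The memorization field

Let $\pi_1$ be $\pi_*$ with all displacements longer than $\sqrt N/U^2$ set to zero, and let $g_1=g_{\pi_1}$. Applying (8) to the discarded displacements gives $\|g_1-g_*\|\le CU^{-8}$.

Put $\xi=y-g_1(x)$ and $\tau^2=\mathbb E\xi^2=\sigma_\varepsilon^2+\|r\|^2+O(U^{-8})$. By (8), $\xi\prec\sqrt{n/d}$, and interpolation gives $\|\xi\|_{L^{2+\iota}}\le Cd^{C\iota}$. So for any fixed function $\varphi(x,y)\prec b$, Hölder's inequality and (5) give
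$$\sum_j\big(\xi_j\varphi(x_j,y_j)-\mathbb E[\xi\varphi]\big)\prec\sqrt n\,b.\tag{16}$$
In particular, $\|\xi\|_n^2=\tau^2+O_\prec(d^{-1/2})$. Define
$$m(w)=\frac1{\Lambda\sqrt{nd}}\sum_{j=1}^n\big(\xi_j\Phi(x_j;w)-\mathbb E_{x,y}[\xi\,\Phi(x;w)]\big).$$

By (7) and duality, the centering term has $L^2(\rho_0)$ norm at most $C\sqrt{n/d^{\ell+1}}$. Hence (6) and (K2) give, w.h.p.,
$$\mathbb E_w|m(w)|^2=v\tau^2/\Lambda^2+O(U^{-1}).\tag{17}$$
Jointly in the data and $w$, we also have
$$|m(w)|\prec1,\qquad\langle m(w),x_i\rangle\prec1.\tag{18}$$
The first bound is (16) applied to each coordinate. For the second, apply (16) to the terms $j\ne i$, given $x_i$ and $w$. The term $j=i$ is $O_\prec(1)$, because $\xi_i\prec\sqrt{n/d}$ and $|\Phi|\prec\sqrt d$.

### 7.2 Superposing signal and memorization

Let $(w,\theta^+,\theta^-)\sim\pi_1$, and let $S$ be the event that both displacements are small. Then $\mathbb P(S^c)\le CU^{-16}$.

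Let $\pi_2$ be the plan with displacements $\theta^\pm\pm\mathbf 1_Sm(w)$. Up to a Taylor remainder,
$$g_{\pi_2}-g_1=\frac12\sum_{j=1}^J\Big(G_j[\mathbf 1_S(\theta^++m)]-G_j[\mathbf 1_S\theta^+]-G_j[\mathbf 1_S(\theta^--m)]+G_j[\mathbf 1_S\theta^-]\Big).$$

The terms of order $j\ge3$ can be cancelled cheaply. For each of the four vectors $\vartheta$ above, apply Lemma 5 to $U\vartheta$, with $\beta_1=\beta_2=0$ and $\beta_j=\pm c_JU^{3-j}$ for $j\ge3$. The resulting plan realizes $\pm c_JU^3\sum_{j\ge3}G_j[\vartheta]$.

Let $\pi$ be the mixture of $\pi_2$ and these four plans, with weights proportional to $1,\eta,\eta,\eta,\eta$, where $\eta=(2c_JU^3)^{-1}$. We choose the signs so that the terms with $j\ge3$ cancel.

By (18), all Taylor remainders at the sample points are $O_\prec(sU^{-J-1})$. In order two, the terms $\langle m,x\rangle^2$ cancel between twins. We obtain
$$(1+4\eta)\,g_\pi(x_i)=g_1(x_i)+\sqrt{n/d}\ \mathbb E_w\big[\chi_i(w)\langle m(w),x_i\rangle\big]+O_\prec(U^{-10}),\tag{19}$$
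where
$$\chi_i(w)=\mathbb E_{\pi_1}\Big[\mathbf 1_S\Big(\sigma'(\langle w,x_i\rangle)+\frac\delta2\sigma''(\langle w,x_i\rangle)\langle\theta^++\theta^-,x_i\rangle\Big)\,\Big|\,w\Big].$$
The function $\chi_i$ depends on the data only through $x_i$. It satisfies $\|\chi_i-\sigma'(\langle\cdot,x_i\rangle)\|_{L^2(\rho_0)}\prec U^{-2}$.

Let $\varphi_i=P_>\mathcal T(\chi_i\,x_i)$. The middle term on the right of (19) equals
$$\frac1{\Lambda d}\sum_j\big(\xi_j\varphi_i(x_j)-\mathbb E_{x,y}[\xi\varphi_i]\big).$$
By (7) and (16), given $x_i$, the terms $j\ne i$ contribute $O_\prec(\sqrt{n/d^{\ell+1}})$. The centering of the term $j=i$ is smaller. By (6), $\varphi_i(x_i)/d=v+O_\prec(U^{-2})$. Since $g_1(x_i)=y_i-\xi_i$ and $y_i\prec1$,
$$y_i-g_\pi(x_i)=\frac\lambda\Lambda\,\xi_i+O_\prec(U^{-2})(1+|\xi_i|).\tag{20}$$

We turn to the cost. The four correcting plans contribute $O(\eta U^2)=O(1/U)$. The cross term $\mathbb E_{\pi_1}[\mathbf 1_S\langle\theta^+-\theta^-,m\rangle]$ is $O_\prec(d^{-(\ell+1)/2})$ by (7) and (16). With (17), w.h.p.,
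$$\mathcal C(\pi)\le\mathcal C_*+v\tau^2/\Lambda^2+C/U.\tag{21}$$

### 7.3 Sampling the network

The plan $\pi$ does not depend on $W^0$. For $k\le N_1:=\lceil(1-U^{-2})N\rceil$, draw $(\theta_k^+,\theta_k^-)$ from $\pi$ given $w=w_k$. Leave the other pairs unmoved. Given the data, the moved pairs are i.i.d.

By (18) and the truncation in $\pi_1$,
$$\mathbb E_\pi\langle\theta^\pm,x_i\rangle^2\prec1,\qquad\langle\theta^\pm,x_i\rangle\prec\sqrt N,\qquad\mathbb E_\pi|\theta^\pm|^4\prec N/U^3.$$
Each pair contributes at most $CN^{-1}\sqrt{n/d}\sum_\pm|\langle\theta_k^\pm,x_i\rangle|$ to $f_W(x_i)$. Applied conditionally, (5) gives
$$f_W(x_i)=\frac{N_1}N\,g_\pi(x_i)+O_\prec\big(\sqrt{n/(Nd)}\big).$$
Thus (20) also holds with $f_W$ in place of $g_\pi$. Chebyshev's inequality gives $D(W)\le\mathcal C(\pi)+1/U$ w.h.p.

If $\lambda>0$, we conclude from (20) and (21) that
$$\Lambda\mathcal E(W)\le\frac{\lambda\tau^2}\Lambda+\frac{v\tau^2}\Lambda+\Lambda\mathcal C_*+\frac CU\le\sigma_\varepsilon^2+V_*+\frac CU.$$
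If $\lambda=0$, the same bound holds for $\Lambda D(W)$, and we must still remove the residual.

### 7.4 Exact interpolation

Let $e_i=y_i-f_W(x_i)$ and $[e]:=\|e\|_n+\sqrt{d/n}\,\|e\|_\infty$. By (20), $[e]\le U^{-3/2}$ w.h.p. Split the unused pairs into $L+1$ pools, where $L$ is a large constant. Each pool holds a fraction $\eta'\asymp U^{-2}$ of all pairs.

The function $\sigma'$ is bounded and nonconstant, so it is not a polynomial. Fix $k_0\ge8(\ell+1)$ with $\mu_{k_0}\ne0$, and let $\tilde Q(t)=\sqrt{B_{k_0}}\,Q_{k_0}(\sqrt d\,t)$. Then
$$\mathbb E_w[\tilde Q(\langle w,x\rangle)\tilde Q(\langle w,x'\rangle)]=Q_{k_0}(\langle x,x'\rangle).$$
Replacing one factor $\tilde Q$ by $\sigma'$ multiplies the right side by a number $\tilde\mu\to\mu_{k_0}$. With high probability, $|Q_{k_0}(\langle x_i,x_j\rangle)|\le n^{-3}$ and $|\langle x_i,x_j\rangle|\le\sqrt d\log d$ for all $i\ne j$.

Consider the field
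$$\vartheta(w)=\frac1{\tilde\mu\sqrt{nd}}\sum_je_j\tilde Q(\langle w,x_j\rangle)\,x_j.$$
The preceding identities give
$$G_1[\vartheta](x_i)=e_i+O(n^{-2}\|e\|_n),\qquad\mathbb E|\vartheta|^2\le C\|e\|_n^2,\qquad\mathbb E\langle\vartheta,x_i\rangle^2\le C(\log d)^2[e]^2.$$
By hypercontractivity in $w$, $\langle\vartheta,x_i\rangle\prec[e]$.

On a fresh pool, sample the plan of Lemma 5 that realizes $G_1[\vartheta/\eta']$. At each $x_i$, the sampling error is $O_\prec(\sqrt{n/(\eta'Nd)}\,[e])=O_\prec(U^{-9}[e])$, and the Taylor error is smaller. The new residual therefore satisfies $[e^{\rm new}]\le[e]/U$ w.h.p. The expected increase of $D$ is at most $C\|e\|_n^2/\eta'\le C/U$.

After $L$ rounds, w.h.p., we have $[e]\le U^{-L}$, and $D$ has increased by at most $U^{-1/2}$.

Finally, consider the map from the displacements of the last pool to its $n$ outputs. By (K3), its Jacobian at zero has a right inverse of norm at most $d^C$. Its second derivative is bounded by $d^C$. By the quantitative inverse function theorem, displacements of norm at most $1/d$ reach every output vector of norm at most $d^{-C'}$. The exponents do not depend on $L$, so for large $L$ the remaining residual is removed exactly. This proves Theorem 2. ∎

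## 8 The population problem: Proof of Theorem 3

By Theorem 2, it suffices to study $r=f_*-g_*$. Write $\bar\sigma_{b,u}=\mathbb E_w\sigma(\langle bw+u,\cdot\rangle)$, and note that $\bar\sigma_{1,0}$ is a bounded constant.

### 8.1 Building features

Let $\nu$ be a signed measure on pairs $(b,u)$, of total variation at most $s/4$. Let $p\in\mathcal P$ satisfy
$$\kappa(p):=\big(d\|P_0p\|^2+d^\ell\|p-P_0p\|^2\big)/n\le1.$$
We claim that there is a plan with
$$\Big\|g_\pi-p-\int(\bar\sigma_{b,u}-\bar\sigma_{1,0})\,d\nu\Big\|\le CU^{-10},\qquad\mathcal C(\pi)\le\omega\int\mathsf c\,d|\nu|+C\kappa(p).\tag{22}$$

It is the equal mixture of two plans. The first draws $(b,u)$ from $4|\nu|/s$, independently of $w$, and moves the twin with the sign of $\nu$ to $bw+u$. Its cost is computed from $\mathbb E|bw+u-w|^2=\mathsf c(b,u)$ and $s\delta^2=1/\omega$.

The second plan realizes $G_1[2\vartheta]=2p$ through Lemma 5, with $\vartheta=\sqrt{d/n}\,\mathcal T^*(\mathcal T\mathcal T^*)^{-1}p$. This is a polynomial field, and $\|\vartheta\|^2\le C\kappa(p)$ by (K1). Hypercontractivity bounds the Taylor remainder.

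To prove (a), represent $g$ by a measure $\nu$ supported on $b=0$. We may assume $\omega\int\mathsf c\,d|\nu|\le C$, since otherwise the bound follows from $V_*\le\|f_*\|^2$. The total variation of $\nu$ is then at most $C/\omega=Cs\delta^2\le s/4$.

Apply (22) with the polynomial $p+\bar\sigma_{1,0}\int d\nu$, for which $\kappa\le C(d^\ell/n+\delta^2)$. This gives
$$\|r\|^2\le V_*\le\|f_*-p-g\|^2+\Lambda\omega\|g\|_{\mathcal B}+d^{-c},$$
and (a) follows.

### 8.2 The critical regime

Assume $\omega\ge c$. For $\Delta\in\mathbb R^d$, define the remainder
$$\mathcal R_{w,\Delta}(x)=\int_0^1(1-t)\,\sigma''(\langle w+t\Delta,x\rangle)\langle\Delta,x\rangle^2\,dt.$$
If $\Delta=(b-1)w+u$, the terms of order zero and one average over $w$ to an affine function of $x$. Hence
$$\phi_{b,u}=P_>\mathbb E_w\mathcal R_{w,(b-1)w+u},\qquad\|\phi_{b,u}\|\le C\,\mathsf c(b,u).\tag{23}$$

**Step 1: $V_*\le V^\circ+o(1)$.** Take a near-minimizer $\nu$ in (3), and fix $\iota\in(0,1)$. If an atom has $\mathsf c<\iota^2$, stretch $(b-1,u)$ until $\mathsf c=\iota^2$, and rescale its mass so that its total cost is unchanged. By (23), this changes $\phi_{b,u}/\mathsf c(b,u)$ by at most $C\iota$ in $L^2$. The objective changes by at most $C\iota$.

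The new measure has total variation at most $C/\iota^2$, and $\|\int(\bar\sigma_{b,u}-\bar\sigma_{1,0})\,d\nu\|\le C/\iota$. Apply (22), choosing $p$ so that the low-degree part equals $P_\le f_*$. Let $d\to\infty$ and then $\iota\to0$.

**Step 2: A bound on the remainder.** Fix $\iota>0$. We claim that, with very high probability over $w$,
$$2|\langle r^\circ,\mathcal R_{w,\Delta}\rangle|\le(1+\iota)\Lambda\omega|\Delta|^2\qquad\forall\Delta.\tag{24}$$
Since $\sigma$ is Lipschitz, $\|\mathcal R_{w,\Delta}\|\le C|\Delta|$. We may therefore restrict to $|\Delta|\le C$.

Write $\Delta=(b-1)w+u$ with $u=|u|\hat u$ and $\hat u\perp w$. Then $|\Delta|^2=\mathsf c(b,u)$, and
$$\mathcal R_{w,\Delta}(x)=|\Delta|^2F(\langle w,x\rangle,\langle\hat u,x\rangle).$$
The functions $F$ lie in a compact subset of Gaussian $L^2(\mathbb R^2)$, and their gradients have uniform polynomial growth.

By (23) and $r^\circ\in\mathcal K$, the bound (24) holds with $\iota=0$ if the first argument of $F$ is averaged over an independent copy of $w$. It remains to show that this averaging changes $\langle r^\circ,F\rangle$ by an arbitrarily small amount, uniformly in $F$ and $\hat u$.

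Write $x=\sqrt d\,z/|z|$ with $z$ standard Gaussian. Replacing the arguments of $F$ by their Gaussian counterparts costs $o(1)$ in $L^2$. By compactness, we may also truncate the Hermite expansion of $F$ at a fixed degree, with arbitrarily small error. Averaging then removes exactly the terms $h_i(\langle w,z\rangle)h_j(\langle\hat u,z\rangle)$ with $i\ge1$, where $h_i$ are the Hermite polynomials.

Let $A_{i+j}$ be the Hermite coefficient tensor of $z\mapsto r^\circ(x)$ of order $i+j$. It has bounded Frobenius norm. The correlation of $r^\circ$ with the term above is a constant times $\langle A_{i+j},w^{\otimes i}\otimes\hat u^{\otimes j}\rangle$. Contracting one index with $w$ bounds this by $C\|A_{i+j}w\|_F\prec d^{-1/2}$, uniformly in $\hat u$. This proves (24).

**Step 3: Identification of the residual.** Expand $g_*$ to first order. By (7), the linear term has correlation $O(\sqrt{n/d^{\ell+1}})$ with $r^\circ$. For the remainder, use (24) and $s\delta^2\omega=1$. The exceptional values of $w$ contribute $o(1)$, by $\|\mathcal R_{w,\Delta}\|\le C|\Delta|$ and Cauchy–Schwarz. Thus $2\langle r^\circ,g_*\rangle\le\Lambda\mathcal C_*+o(1)$, and
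$$V_*\ge\|r\|^2+2\langle r^\circ,f_*-r\rangle-o(1)=V^\circ+\|r-r^\circ\|^2-o(1).$$
Together with Step 1, this gives $\|r-r^\circ\|\to0$.

If $\omega\ge\omega_c$, then $P_>f_*\in\mathcal K$ and $r^\circ=P_>f_*$. Otherwise, (23) gives $\|P_>f_*-r^\circ\|\ge c(\omega_c-\omega)$. Since $0\in\mathcal K$,
$$\|r^\circ\|^2\le\|P_>f_*\|^2-\|P_>f_*-r^\circ\|^2.$$
This proves (b). ∎

### 8.3 Proof of Corollary 4

Case (i) is Theorem 3(a) with $g=f_*$.

For (ii), suppose a function in Gaussian $L^2(\mathbb R^k)$ is orthogonal to constants and to every $\sigma(\langle u,\cdot\rangle)$. Differentiating at $u=0$ shows that it is orthogonal to all polynomials, so it vanishes. Hence $\varphi$ is approximated arbitrarily well by a constant plus a finite network that does not depend on $d$. The density of $A^\top x$ is at most a constant times the Gaussian density. Theorem 3(a) now applies, with $\omega\to0$ first and the approximation error tending to zero afterwards. ∎

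## 9 Conclusions

Self-induced regularization persists in the nonlinear network, with the same constant $v$ as in the NT model. It acts on the transport cost of the neurons. That cost is quadratic for small collective moves, but linear in the number of neurons that travel far. The same network can therefore store noise as a kernel method does and learn signal as a sparse method does. Making it wider eventually removes the second ability.

Several cases remain open: nonsmooth activations such as ReLU, integer values of $\log n/\log d$, and the smallest overparametrized widths when $\ell\ge3$. It is also open for which targets an efficient algorithm can approach the minimum in (1).
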